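# Gradient Q(σ,λ) with Infinitely Many Features: Convergence in Norm and the Exact Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we extend the convergence theorem for the off-policy algorithm GQ(σ,λ) from finitely many states and features to general state spaces and features in a Hilbert space. We prove that whenever a TD fixed point exists, the last iterate converges to one in norm with probability one. The result holds along a single trajectory with unbounded traces, and needs no projection, regularization or non-singularity assumption. Furthermore, we show that a vanishing step-size ratio is not sufficient in infinite dimension, and we determine the exact separation of time-scales needed for power-law step-sizes.

**Keywords:** Reinforcement Learning, Off-Policy Learning, Two Time-Scale Stochastic Approximation, Kernel Methods

## 1. Introduction

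In reinforcement learning (RL), gradient temporal difference (TD) methods [1] [2] keep off-policy evaluation stable under linear function approximation. Zhao and Yang [3] propose GQ(σ,λ), which uses the sampling parameter σ of [4] to interpolate between GQ(λ) and a gradient form of Tree Backup(λ). Their main theorem asserts convergence to the TD fixed point with probability one. It assumes a finite state space, finitely many independent features and a non-singular key matrix.

For related algorithms run on a single trajectory, the work [5] assumes bounded iterates. The work [6] allows dependent features but mainly treats constrained iterates, and [7] proves stability on one time-scale. The closest result is by Mahadevan *et al.* [8], who prove convergence of unprojected two time-scale TDC with traces. The work [9] treats singular feature matrices by regularization.

All these results are finite-dimensional. With infinitely many features, as in kernel methods, the feature covariance is a compact operator. The fast recursion then has arbitrarily slow modes, and bounded sets of iterates are not compact, so the usual ODE arguments do not apply. The kernel results known to us concern averaged iterates with independent samples [10], regularized objectives [11], or on-policy learning [12].

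### Our Main Works

Theorem 1 proves that GQ(σ,λ) converges in norm with probability one, for general state spaces and Hilbert-valued features. Non-singularity is replaced by the existence of a solution. To our knowledge, this is the first such result for an unregularized gradient TD method, even when $\lambda=0$. For a rich enough kernel, it gives uniform convergence to the true value function (Corollary 1).

Theorem 2 identifies an obstruction that is absent in finite dimension. Let the step-sizes be of order $t^{-\mathsf a}$ and $t^{-\mathsf b}$, and let the trace coefficients contract in the $q$-th moment, where $1<q<2$ and $1/q<\mathsf b<\mathsf a\le1$. For $0<\lambda\sigma<1$, the algorithm converges on every such problem if and only if

$$\mathsf a-\mathsf b\ \ge\ \Big(\frac1q-\frac12\Big)(1-\mathsf b).\tag{1}$$

The main idea is that the *decrease* of the step-size ratio damps all modes equally, which substitutes for a spectral gap. We then adapt an energy argument from second-order equations with vanishing damping [13]. We also use the saddle-point structure of gradient TD [14] and the Poisson equation method [15].

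Our results concern the algorithm with its exact gradient correction. The correction printed in [3] is not exact when $\lambda(1-\sigma)>0$, and it can diverge (Remark 1).

## 2. Preliminary

### 2.1. Reinforcement Learning

Let $\mathcal S$ be a standard Borel state space, $\mathcal A$ a finite action set, and $\mathcal X=\mathcal S\times\mathcal A$. Let $P$ be the transition kernel, $R$ the expected reward, and $\gamma\in(0,1)$. For a policy $\pi$, write

$$P^\pi g(x)=\int P(ds'|x)\sum_a\pi(a|s')g(s',a),\qquad q^\pi=(I-\gamma P^\pi)^{-1}R .$$

### 2.2. Off-Policy Evaluation

The target policy is $\pi$, and the pairs $X_t=(S_t,A_t)$ are generated by a behavior policy $\mu$. Let $\mathcal F_t$ be the history up to $X_t$. Given $\mathcal F_t$, the pair $X_{t+1}$ has law $P^\mu(X_t,\cdot)$ and the reward $R_{t+1}$ has mean $R(X_t)$.

**Assumption 1 (Ergodicity).** *$P^\mu$ has an invariant probability $\xi$, and for some $n_0\ge1$ the function*

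$$W(x)=\sum_{k\ge0}\Big\|\frac1{n_0}\sum_{j<n_0}(P^\mu)^{k+j}(x,\cdot)-\xi\Big\|_{\rm TV}$$

*satisfies $\sup_t\mathbb E\,W(X_t)^2<\infty$.*

This covers every finite irreducible chain, with $n_0$ its period, and every uniformly ergodic chain.

The trace coefficient is

$$c(s,a)=(1-\sigma)\pi(a|s)+\sigma\frac{\pi(a|s)}{\mu(a|s)},$$

with $0/0=0$. It defines the sub-Markov kernel $P^cg=P^\mu(cg)$. For $\sigma,\lambda\in[0,1]$, let $G=(I-\gamma\lambda P^c)^{-1}$, acting on bounded functions.

### 2.3. Linear Function Approximation

Let $H$ be a real separable Hilbert space and $\phi:\mathcal X\to H$ a measurable map. We approximate $q^\pi$ by $Q_\theta=\langle\phi,\theta\rangle$. With $(u\otimes v)w=u\langle v,w\rangle$, define

$$A_\sigma=\int\phi\otimes G(\gamma P^\pi-I)\phi\,d\xi,\qquad b_\sigma=\int\phi\,GR\,d\xi,\qquad M=\int\phi\otimes\phi\,d\xi .\tag{2}$$

A *TD fixed point* is a solution of $A_\sigma\theta+b_\sigma=0$. We write $\|u\|_M^2=\langle u,Mu\rangle$.

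In the finite case, $A_\sigma$ and $b_\sigma$ are the stationary means of (18) and (19) in [3]. The closed form displayed there mixes two resolvents, and agrees with (2) when $\sigma\in\{0,1\}$.

## 3. Gradient Q(σ,λ) in a Hilbert Space

In this section, we state the algorithm. Let $\phi_t=\phi(X_t)$ and

$$\bar\phi_t=\sum_a\pi(a|S_t)\phi(S_t,a),\qquad \tilde\phi_t=\sum_a\big[\pi(a|S_t)-\lambda\mu(a|S_t)c(S_t,a)\big]\phi(S_t,a).$$

Set $d_t=\gamma\bar\phi_{t+1}-\phi_t$, $\delta_t=R_{t+1}+\langle d_t,\theta_t\rangle$ and $e_{-1}=0$. Then GQ(σ,λ) is

$$e_t=\gamma\lambda c(X_t)e_{t-1}+\phi_t,\tag{3}$$

$$\omega_{t+1}=\omega_t+\beta_t\big(\delta_te_t-\phi_t\langle\phi_t,\omega_t\rangle\big),\tag{4}$$

$$\theta_{t+1}=\theta_t+\alpha_t\big(\delta_te_t-\gamma\tilde\phi_{t+1}\langle e_t,\omega_t\rangle\big).\tag{5}$$

We also consider the saddle-point form [14] [16], which replaces (5) by

$$\theta_{t+1}=\theta_t-\alpha_td_t\langle e_t,\omega_t\rangle.\tag{6}$$

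**Remark 1 (The Correction Term).** The work [3] prints $(1-\lambda)\bar\phi_{t+1}$ in place of $\tilde\phi_{t+1}$. The two agree if $\sigma=1$ or $\lambda=0$. The term $\tilde\phi_{t+1}$ is the correction for action-dependent bootstrapping from [17].

To see that the change is needed, take one state, two actions and zero rewards, with

$$\phi=(1,2),\quad\pi=(0,1),\quad\mu=(8/9,1/9),\quad\gamma=3/4,\quad\lambda=1,\quad\sigma=0 .$$

Then $G(\gamma P^\pi-I)\phi=(5/11,-6/11)$, so $A_\sigma=28/99$. The printed rule becomes $\theta_{t+1}=(1+\alpha_te_td_t)\theta_t$, where $|e_td_t|\le4$. It does not involve $\beta_t$.

Let $\alpha_t=1/(8t+8)$. Lemmas 1 and 2 in Appendix A, applied with $\beta_t=(t+1)^{-3/4}$ and weights $\alpha_t/\beta_t$, show that $\sum\alpha_t(e_td_t-A_\sigma)$ converges. Taking logarithms gives $|\theta_t|\to\infty$ whenever $\theta_0\ne0$.

## 4. Convergence Analysis

In this section, we present the convergence theorem and show that its separation condition is sharp.

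### 4.1. Additional Assumptions

**Assumption 2 (Boundedness).** *The features and rewards are bounded, and $\pi\le\rho_{\max}\mu$. The exponent $q\in(1,2]$ satisfies*

$$\varrho:=(\gamma\lambda)^q\sup_s\sum_a\mu(a|s)c(s,a)^q<1 .\tag{7}$$

Such a $q$ always exists, because $\varrho\le(\gamma\lambda)^q\rho_{\max}^{q-1}$. We may take $q=2$ if $\gamma\lambda(1-\sigma+\sigma\rho_{\max})<1$. This includes $\lambda\sigma=0$, and it is presupposed by the trace bound (46) of [3].

**Assumption 3 (Step-Sizes).** *The step-sizes are positive and deterministic, $\beta_t$ is non-increasing, $\sum\alpha_t=\infty$ and $\sum\beta_t^q<\infty$. Let*

$$\eta_t=\frac{\alpha_t}{\beta_t},\qquad\varepsilon_t=1-\frac{\eta_{t+1}}{\eta_t},\qquad\Gamma_t=\sum_{i\le t}\alpha_i .$$

*There are constants $c_1,c_2>0$ such that $c_1\alpha_t/\Gamma_t\le\varepsilon_t\le c_2\beta_t$.*

Since $\sum\alpha_t/\Gamma_t=\infty$, the ratio $\eta_t$ decreases to zero. This is the order of time-scales used in the proofs of [3], although the statement there prints the reciprocal.

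Assumption 3 asks for more than the Robbins–Monro conditions. It holds for all power laws

$$\alpha_t=\alpha_0(t+1)^{-\mathsf a},\qquad\beta_t=\beta_0(t+1)^{-\mathsf b},\qquad 1/q<\mathsf b<\mathsf a\le1,\tag{8}$$

because then $\varepsilon_t\asymp1/(t+1)$ and $\alpha_t/\Gamma_t\le1/(t+1)$.

**Assumption 4 (Solvability).** *There are $\theta_\star,\omega_\star\in H$ with $A_\sigma\theta_\star+b_\sigma=M\omega_\star$ and $A_\sigma^*\omega_\star=0$.*

These are the saddle-point equations of the projected Bellman error. Any TD fixed point satisfies them with $\omega_\star=0$.

### 4.2. Main Results and Discussion

**Theorem 1 (Convergence in Norm).** *Let Assumptions 1–4 hold. If $q<2$, suppose also that*

$$\sum_t\beta_t\,\eta_t^{2q/(2-q)}<\infty .\tag{9}$$

*Then, for every $(\theta_0,\omega_0)\in H\times H$, the iterates (3)–(5) satisfy the following with probability one.*

*(i) $\theta_t$ converges in norm to a point of $\theta_\star+\ker A_\sigma$. In particular, if a TD fixed point exists, then $\theta_t$ converges to one.*

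*(ii) $\sum_t\alpha_t\|\omega_t-\omega_\star\|_M^2<\infty$. If $\dim H<\infty$ and $M$ is non-singular, then $\omega_t\to\omega_\star$.*

*(iii) The average $\bar\theta_n=\Gamma_n^{-1}\sum_{t\le n}\alpha_t\theta_t$ satisfies $\|A_\sigma(\bar\theta_n-\theta_\star)\|=o(\Gamma_n^{-1/2})$.*

*Condition (9) can be omitted if $\dim H<\infty$, if $\lambda\sigma=1$, or if (6) replaces (5).*

*Proof.* See **Appendix B**. □

**Remark 2 (A Universal Schedule).** Since $2q/(2-q)>2$, condition (9) follows from $\sum\alpha_t^2/\beta_t<\infty$. Hence the choice

$$\alpha_t=\frac1{t+8},\qquad\beta_t=\frac{\log^2(t+8)}{t+8}$$

meets all the step-size conditions for every $q$, $\sigma$ and $\lambda$.

**Corollary 1 (Kernel Features).** *In Theorem 1, let $H$ be the reproducing kernel Hilbert space of a bounded kernel $K$, with $\phi(x)=K(x,\cdot)$. Replace Assumption 4 by $q^\pi\in H$. If the map $H\to L^2(\xi)$ is injective with dense range, then with probability one,*

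$$\sup_{x\in\mathcal X}|Q_{\theta_t}(x)-q^\pi(x)|\to0 .$$

*Proof.* By the Bellman equation, $q^\pi$ is a TD fixed point. Suppose $A_\sigma h=0$. By density, $G(\gamma P^\pi-I)h=0$ $\xi$-a.e. The kernels $P^c$ and $P^\pi$ are dominated by $\rho_{\max}P^\mu$, so they act on $L^\infty(\xi)$, with norm at most one. Thus $h=\gamma P^\pi h$ in $L^\infty(\xi)$, which forces $h=0$. So $\ker A_\sigma=\{0\}$, and the claim follows from Theorem 1(i) and the boundedness of $\phi$. □

**Theorem 2 (Exact Separation).** *Fix $\gamma\in(0,1)$, $q\in(1,2)$, parameters with $0<\lambda\sigma<1$, and step-sizes (8). The following are equivalent.*

*(a) On every problem satisfying Assumptions 1, 2 and 4 with this $q$, and from every initial point, the sequence $\theta_t$ of (3)–(5) converges in norm with probability one.*

*(b) Inequality (1) holds.*

*If (1) fails, there is such a problem with countably many states, two actions, zero rewards and injective $A_\sigma$ on which the iterates diverge. More precisely, for some initial point and some $\kappa>0$, with probability one $\|\theta_t\|\ge\exp(t^\kappa)$ infinitely often.*

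*Proof.* See **Appendix C**. □

**Remark 3 (Why a Vanishing Ratio Is Not Enough).** For a single feature, the mean increment matrix of (4)–(5) has trace $\alpha_tA_\sigma-\beta_tM$. If $A_\sigma>0$, the system is unstable until $\eta_t$ falls below $M/A_\sigma$. With finitely many features this phase ends. In Appendix C, each coordinate tends to zero by Theorem 1, but their unstable phases grow in length and the norm diverges. The form (6) has no such term in its trace.

## 5. Conclusion

In this paper, we have shown that GQ(σ,λ) converges in norm with probability one without finite-dimensionality or a spectral gap. For intermediate values $0<\lambda\sigma<1$, the required separation of power-law time-scales is exactly (1). We do not obtain a rate for the last iterate in norm, nor norm convergence of $\omega_t$ in infinite dimension. The behavior of $Q_{\theta_t}$ when Assumption 4 fails is also left open.

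## Appendix

### A. Auxiliary Lemmas

Throughout, $C$ denotes a deterministic constant, while constants in $O(\cdot)$ may depend on the sample path. Operator-valued noise is measured in the Hilbert–Schmidt norm. Put

$$\Lambda_t=1+\|e_t\|+W(X_t)+\big(P^\mu W^2(X_t)\big)^{1/2}.$$

By (3) and (7), $(\mathbb E\|e_{t+1}\|^q)^{1/q}\le\varrho^{1/q}(\mathbb E\|e_t\|^q)^{1/q}+C$. Together with Assumption 1, this gives $\sup_t\mathbb E\Lambda_t^q<\infty$.

Therefore $\sum\beta_t^q(\Lambda_t+\Lambda_{t+1})^q$ and $\sum(\beta_t-\beta_{t+1})\Lambda_{t+1}$ have finite means. Since $\ell^q\subset\ell^2$, with probability one,

$$\sum_t\beta_t^2(\Lambda_t+\Lambda_{t+1})^2<\infty,\qquad\sum_t(\beta_t-\beta_{t+1})\Lambda_{t+1}<\infty .\tag{10}$$

Call a Hilbert-valued sequence $D_t$ *negligible* if $D_t=U_t-U_{t+1}+N_{t+1}$, where $N_{t+1}$ is a martingale difference and

$$\|U_t\|\le C\Lambda_t,\qquad\mathbb E\big[\|N_{t+1}\|^2\,\big|\,\mathcal F_t\big]\le C\Lambda_t^2 .$$

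We write $Y_t\simeq Y_t'$ when $Y_t-Y_t'$ is negligible.

Call an adapted sequence $T_t$ *slow* if, with probability one, $\|T_t\|=O(1)$ and $\|T_{t+1}-T_t\|=O(\beta_t\Lambda_t)$. Sums and products of slow sequences are slow. By Assumption 3, $\sqrt{\eta_t}$ is slow.

**Lemma 1.** *Let $D_t$ be negligible, and let $T_t$ be a slow sequence of linear maps into a separable Hilbert space. Then $\sum\beta_tT_tD_t$ converges with probability one.*

*Proof.* By (10), the conditional second moments of $\beta_tT_tN_{t+1}$ are summable. Stopping before their sum exceeds a fixed level gives an $L^2$-bounded martingale, so this part of the series converges.

For the other part, sum by parts. The last boundary term is $O(\beta_n\Lambda_{n+1})$, which tends to zero. The remaining terms are

$$(\beta_{t+1}T_{t+1}-\beta_tT_t)U_{t+1}=O\big((\beta_t-\beta_{t+1})\Lambda_{t+1}+\beta_t^2\Lambda_t\Lambda_{t+1}\big),$$

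which are summable by (10). □

Define

$$\hat A_t=e_t\otimes d_t,\quad\hat b_t=R_{t+1}e_t,\quad\hat M_t=\phi_t\otimes\phi_t,\quad\hat C_t=\gamma\tilde\phi_{t+1}\otimes e_t-\hat M_t .$$

**Lemma 2.** *We have $\hat A_t\simeq A_\sigma$, $\hat b_t\simeq b_\sigma$, $\hat M_t\simeq M$ and $\hat C_t\simeq A_\sigma^*$.*

*Proof.* Let $f$ be a bounded Hilbert-valued function with $\int f\,d\xi=0$. Set

$$\hat f=\frac1{n_0}\sum_{j<n_0}\sum_{i<j}(P^\mu)^if+\sum_{k\ge0}\frac1{n_0}\sum_{j<n_0}(P^\mu)^{k+j}f .$$

Then $\|\hat f\|\le C(1+W)$, and dominated convergence gives $f(X_t)=\hat f(X_t)-\mathbb E[\hat f(X_{t+1})|\mathcal F_t]$. So $f(X_t)\simeq0$. In particular, $\hat M_t\simeq M$.

Next, let $g$ be bounded with values in $H$ or $\mathbb R$, and let $Z_t=(e_t-\phi_t)\otimes Gg(X_t)$. Both $\|Z_t\|$ and $\|Z_{t+1}\|$ are at most $C\Lambda_t$. By (3),

$$\mathbb E[Z_{t+1}|\mathcal F_t]=e_t\otimes\gamma\lambda P^cGg(X_t)=e_t\otimes(Gg-g)(X_t).$$

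Hence

$$e_t\otimes g(X_t)=\phi_t\otimes Gg(X_t)+Z_t-\mathbb E[Z_{t+1}|\mathcal F_t]\simeq\int\phi\otimes Gg\,d\xi .$$

The conditional means of $\hat A_t$, $\hat b_t$ and $(\hat C_t+\hat M_t)^*$ have the form $e_t\otimes g(X_t)$, with $g=(\gamma P^\pi-I)\phi$, $g=R$ and $g=\gamma(P^\pi-\lambda P^c)\phi$ respectively. The differences from these conditional means are negligible.

Finally, $G(\gamma P^\pi-\gamma\lambda P^c)=G(\gamma P^\pi-I)+I$, so $(\hat C_t+\hat M_t)^*\simeq A_\sigma+M$. □

**Lemma 3.** *Let $\nu(\eta)=\sup_{\|u\|\le1}\{2\eta\langle u,A_\sigma u\rangle-\|u\|_M^2\}$. If $q<2$, then $\nu(\eta)\le C\eta^{2q/(2-q)}$. If $q=2$, $\dim H<\infty$ or $\lambda\sigma=1$, then $\nu(\eta)=0$ for all small $\eta$.*

*Proof.* Let $q'=q/(q-1)\ge2$. Hölder's inequality gives

$$|\gamma\lambda P^cg|\le\varrho^{1/q}\big(P^\mu|g|^{q'}\big)^{1/q'} .$$

Since $\xi$ is invariant, $G$ is bounded in the norm of $L^{q'}(\xi)$. So is $P^\pi$, because $P^\pi\le\rho_{\max}P^\mu$.

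For $\|u\|\le1$, the function $h=\langle\phi,u\rangle$ satisfies $\|h\|_\infty\le C$ and $\|h\|_2=\|u\|_M$. Therefore

$$|\langle u,A_\sigma u\rangle|\le C\|h\|_q\|h\|_{q'}\le C\|h\|_2^{3-2/q}.\tag{11}$$

If $q<2$, the expression $C\eta s^{3-2/q}-s^2$ is positive only for $s<(C\eta)^{q/(2-q)}$. There it is at most $(C\eta)^{2q/(2-q)}$.

In the other cases, $\langle u,A_\sigma u\rangle\le C\|u\|_M^2$. For $q=2$ this is (11). For $\dim H<\infty$ it follows from the first inequality in (11) and the equivalence of norms on the space of functions $h$. For $\lambda\sigma=1$ we have $A_\sigma=-M$. □

### B. Proof of Theorem 1

*Proof.* Let $\tilde\theta_t=\theta_t-\theta_\star$, $\tilde\omega_t=\omega_t-\omega_\star$ and $r_t=\hat A_t\theta_\star+\hat b_t-\hat M_t\omega_\star$. By Lemma 2 and Assumption 4, $r_t\simeq0$. The updates (4)–(5) read

$$\tilde\omega_{t+1}-\tilde\omega_t=\beta_t(\hat A_t\tilde\theta_t-\hat M_t\tilde\omega_t+r_t),\tag{12}$$

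$$\tilde\theta_{t+1}-\tilde\theta_t=\eta_t(\tilde\omega_{t+1}-\tilde\omega_t)-\alpha_t\hat C_t\omega_t .$$

Introduce

$$y_t=\tilde\theta_t-\eta_t\tilde\omega_t,\qquad u_t=\sqrt{\eta_t}\,\tilde\omega_t,\qquad z_t=(y_t,u_t),\qquad V_t=1+\|z_t\|^2 .$$

**Step 1: On Stability.**

We split each update in two. First keep the ratio fixed, and define $z_t'=(y_t',u_t')$ by $y_t'=\tilde\theta_{t+1}-\eta_t\tilde\omega_{t+1}$ and $u_t'=\sqrt{\eta_t}\,\tilde\omega_{t+1}$. Then

$$\begin{aligned}y_t'-y_t&=-\beta_t\big(\sqrt{\eta_t}\,\hat C_tu_t+\eta_t\hat C_t\omega_\star\big),\\u_t'-u_t&=\beta_t\big(\sqrt{\eta_t}\,\hat A_ty_t+\eta_t\hat A_tu_t-\hat M_tu_t+\sqrt{\eta_t}\,r_t\big).\end{aligned}\tag{13}$$

Changing the ratio then gives

$$y_{t+1}=y_t'+\varepsilon_t\sqrt{\eta_t}\,u_t',\qquad u_{t+1}=\sqrt{1-\varepsilon_t}\,u_t' .\tag{14}$$

Since $\varepsilon_t\le\min(1,c_2\beta_t)$, we have

$$\|z_t'-z_t\|+\|z_{t+1}-z_t\|\le C\beta_t\Lambda_t\sqrt{V_t}.\tag{15}$$

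The inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$ now shows that the unit vector $(1,z_t)/\sqrt{V_t}$ is slow.

By Young's inequality,

$$\|y_{t+1}\|^2\le(1+2\varepsilon_t\eta_t)\|y_t'\|^2+\big(\varepsilon_t/2+\varepsilon_t^2\eta_t\big)\|u_t'\|^2 .$$

Also, $\|u_t'\|^2\ge\frac12\|u_t\|^2-\|u_t'-u_t\|^2$. Once $\varepsilon_t\eta_t\le1/4$, these inequalities yield

$$\begin{aligned}V_{t+1}&\le(1+2\varepsilon_t\eta_t)\Big(1+\|z_t'\|^2-\frac{\varepsilon_t}4\|u_t'\|^2\Big)\\&\le(1+2\varepsilon_t\eta_t)\Big(V_t+2\langle z_t,z_t'-z_t\rangle+2\|z_t'-z_t\|^2-\frac{\varepsilon_t}8\|u_t\|^2\Big).\end{aligned}\tag{16}$$

Insert (13) into $2\langle z_t,z_t'-z_t\rangle/V_t$, and replace $\hat A_t,\hat C_t,\hat M_t,r_t$ by $A_\sigma,A_\sigma^*,M,0$. Each error is $\beta_t$ times a slow linear map applied to a negligible sequence. By Lemma 1, the errors form a convergent series.

After the replacement, the cross terms in $y_t,u_t$ cancel and $A_\sigma^*\omega_\star=0$. What remains is

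$$\frac{2\beta_t}{V_t}\big(\eta_t\langle u_t,A_\sigma u_t\rangle-\|u_t\|_M^2\big)\le\beta_t\nu(\eta_t)-\frac{\beta_t\|u_t\|_M^2}{V_t}.$$

By Lemma 3, $\sum\beta_t\nu(\eta_t)<\infty$. This is the only use of (9). Moreover, $\sum\varepsilon_t\eta_t=\eta_0$, and $\sum\|z_t'-z_t\|^2/V_t<\infty$ by (10) and (15). Taking logarithms in (16), we obtain for large $t$

$$\log V_{t+1}\le\log V_t-\frac{\beta_t\|u_t\|_M^2+\varepsilon_t\|u_t\|^2/8}{V_t}+\zeta_t,$$

where $\sum\zeta_t$ converges. Since $\log V_t\ge0$, it follows that $V_t$ has a finite limit and

$$\sum_t\alpha_t\|\tilde\omega_t\|_M^2<\infty,\qquad\sum_t\varepsilon_t\|u_t\|^2<\infty .\tag{17}$$

Consequently $z_t$ and $\tilde\theta_t=y_t+\sqrt{\eta_t}\,u_t$ are slow, and $u_t'$ is bounded.

Since $\varepsilon_t\ge c_1\alpha_t/\Gamma_t$, Kronecker's lemma and the Cauchy–Schwarz inequality give

$$\sum_{t\le n}\alpha_t\big(\|u_t\|^2+\|u_t\|\big)=o(\Gamma_n).\tag{18}$$

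**Step 2: On the Component in $\ker A_\sigma$.**

Let $v_t=\sum_{i<t}\alpha_i\tilde\omega_i$. By (13) and (14), the increment of $y_t+A_\sigma^*v_t$ is

$$-\beta_t(\hat C_t-A_\sigma^*)\big(\sqrt{\eta_t}\,u_t+\eta_t\omega_\star\big)+\varepsilon_t\sqrt{\eta_t}\,u_t' .$$

The first terms form a convergent series by Lemma 1. The second terms are absolutely summable, since $\varepsilon_t\sqrt{\eta_t}\le2(\sqrt{\eta_t}-\sqrt{\eta_{t+1}})$. Hence, for some $\bar y\in H$,

$$y_t+A_\sigma^*v_t\to\bar y\quad\text{in norm}.\tag{19}$$

Let $\Pi$ be the orthogonal projection onto $\ker A_\sigma$, and write $y^\perp=y-\Pi y$. As $\Pi A_\sigma^*=0$, we have $\Pi y_t\to\Pi\bar y$. Since $V_t$ converges, the limit

$$\ell=\lim_t\big(\|y_t^\perp\|^2+\|u_t\|^2\big)$$

exists. If $\ell=0$, then $\tilde\theta_t\to\Pi\bar y$, which is (i).

**Step 3: On Convergence of $\theta_t$.**

Fix $v$ in a countable dense subset of $H$. We work on the event of probability one where the statements below hold for all such $v$. Put $p_t=v_t-v$ and $h_t=\sqrt{\eta_t}\,\|p_t\|$. Then

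$$h_{t+1}\le(1-\varepsilon_t/2)h_t+\alpha_t\|u_t\| .$$

Summing and using (18),

$$h_{n+1}+\frac12\sum_{t\le n}\varepsilon_th_t=o(\Gamma_n).\tag{20}$$

By (12),

$$\begin{aligned}\eta_{t+1}\langle p_{t+1},\tilde\omega_{t+1}\rangle-\eta_t\langle p_t,\tilde\omega_t\rangle={}&\alpha_t\eta_{t+1}\langle\tilde\omega_t,\tilde\omega_{t+1}\rangle-\varepsilon_t\eta_t\langle p_t,\tilde\omega_{t+1}\rangle\\&+\alpha_t\langle p_t,\hat A_t\tilde\theta_t-\hat M_t\tilde\omega_t+r_t\rangle .\end{aligned}$$

Sum over $t\le n$. The left side is at most $h_{n+1}\|u_{n+1}\|+O(1)$ in absolute value. The first two terms on the right are bounded by $\alpha_t\|u_t\|\|u_{t+1}\|$ and $\varepsilon_th_t\|u_t'\|$. Thus (18) and (20) imply

$$\sum_{t\le n}\alpha_t\langle p_t,\hat A_t\tilde\theta_t-\hat M_t\tilde\omega_t+r_t\rangle=o(\Gamma_n).\tag{21}$$

To remove the noise from (21), let $\tilde p_t=\sqrt{\eta_t}\,p_t/\Gamma_t$. This sequence is bounded by (20), and it is slow because

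$$\tilde p_{t+1}=\sqrt{1-\varepsilon_t}\,\frac{\Gamma_t}{\Gamma_{t+1}}\Big(\tilde p_t+\frac{\alpha_tu_t}{\Gamma_t}\Big).$$

The noise in the $t$-th term of (21), divided by $\Gamma_t$, equals

$$\beta_t\big\langle\tilde p_t,\ \sqrt{\eta_t}(\hat A_t-A_\sigma)\tilde\theta_t-(\hat M_t-M)u_t+\sqrt{\eta_t}\,r_t\big\rangle .$$

These terms form a convergent series by Lemma 1. By Kronecker's lemma, (21) becomes

$$\sum_{t\le n}\alpha_t\langle A_\sigma^*p_t,\tilde\theta_t\rangle=\sum_{t\le n}\alpha_t\langle p_t,M\tilde\omega_t\rangle+o(\Gamma_n).$$

Since $p_{t+1}-p_t=\alpha_t\tilde\omega_t$, the sum on the right equals

$$\frac12\Big(\|p_{n+1}\|_M^2-\|p_0\|_M^2-\sum_{t\le n}\alpha_t^2\|\tilde\omega_t\|_M^2\Big),$$

which is bounded below by (17). Therefore

$$\liminf_n\frac1{\Gamma_n}\sum_{t\le n}\alpha_t\langle A_\sigma^*p_t,\tilde\theta_t\rangle\ge0 .\tag{22}$$

On the other hand, (19) gives $A_\sigma^*p_t=\bar y^\perp-A_\sigma^*v-y_t^\perp+o(1)$. Also $\tilde\theta_t=y_t+o(1)$, so

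$$\langle A_\sigma^*p_t,\tilde\theta_t\rangle\le\|\bar y^\perp-A_\sigma^*v\|\sup_i\|y_i\|-\|y_t^\perp\|^2+o(1).$$

By (18), the weighted average of $\|y_t^\perp\|^2$ tends to $\ell$. Hence (22) yields

$$\ell\le\|\bar y^\perp-A_\sigma^*v\|\sup_i\|y_i\| .$$

The vectors $A_\sigma^*v$ are dense in $(\ker A_\sigma)^\perp$. Thus $\ell=0$, and (i) follows.

**Step 4: On Convergence of $\omega_t$.**

The first claim of (ii) is in (17). Now let $\dim H<\infty$ and $M\succeq m_0I$ with $m_0>0$. Put $V_t^\omega=1+\|\tilde\omega_t\|^2$. As $\tilde\theta_t$ is bounded, (12) shows that $(1,\tilde\omega_t)/\sqrt{V_t^\omega}$ is slow. Lemmas 1 and 2 then give, as in Step 1,

$$\log V_{t+1}^\omega\le\log V_t^\omega+2\beta_t\Big(\|A_\sigma\tilde\theta_t\|-m_0\frac{\|\tilde\omega_t\|^2}{V_t^\omega}\Big)+\zeta_t',$$

where $\sum\zeta_t'$ converges. By (i), $A_\sigma\tilde\theta_t\to0$.

Fix $\epsilon>0$. For large $t$, whenever $\log V_t^\omega\ge\epsilon$, the bracket is below a fixed negative number. Since $\sum\beta_t=\infty$, the sequence $\log V_t^\omega$ returns below $\epsilon$ infinitely often. Its overshoots above $\epsilon$ tend to zero, because $\beta_t\to0$ and $\sum\zeta_t'$ converges. Hence $\tilde\omega_t\to0$.

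**Step 5: On the Averaged Iterate.**

Multiply (12) by $\eta_t$ and sum over $t\le n$. The left side is

$$\sqrt{\eta_{n+1}}\,u_{n+1}-\sqrt{\eta_0}\,u_0+\sum_{t\le n}\varepsilon_t\sqrt{\eta_t}\,u_t'=O(1).$$

On the right side, the noise carries the slow weights $\eta_t\tilde\theta_t$, $\sqrt{\eta_t}\,u_t$ and $\eta_t$. By Lemma 1,

$$\Gamma_nA_\sigma(\bar\theta_n-\theta_\star)=\sum_{t\le n}\alpha_tM\tilde\omega_t+O(1).$$

The Cauchy–Schwarz inequality, applied to the tails of the first series in (17), shows that this is $o(\sqrt{\Gamma_n})$. This proves (iii).

Finally, for the update (6), take $y_t=\tilde\theta_t$, $y_t'=\tilde\theta_{t+1}$ and $\hat C_t=\hat A_t^*$. The term $\eta_t\hat A_tu_t$ disappears from (13), and the term $\varepsilon_t\sqrt{\eta_t}\,u_t'$ disappears from (14). All five steps then apply with $\nu$ replaced by zero. □

### C. Proof of Theorem 2

*Proof.* Suppose (1) holds. Since $c$ is bounded, (7) remains true for some $\tilde q\in(q,2)$. Then

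$$\mathsf b+(\mathsf a-\mathsf b)\frac{2\tilde q}{2-\tilde q}>1,$$

so (9) holds with $\tilde q$, and Theorem 1 gives (a).

Now suppose (1) fails. Choose $0<\chi<1/q-1/2$ with $\mathsf a-\mathsf b<\chi(1-\mathsf b)$. Equivalently, $(\mathsf a-\mathsf b)(1-\chi)<\chi(1-\mathsf a)$. Thus $\mathsf a<1$, and there is $\vartheta$ such that

$$\vartheta(\mathsf a-\mathsf b)<\chi,\qquad\tau:=\chi-1+\vartheta(1-\mathsf a)>0 .\tag{23}$$

We have $\vartheta>1$, since $1-\chi>1/2>1-\mathsf a$. We also have $\chi<\mathsf a-1/2\le\mathsf a/2$.

**Step 1: The Counterexample.**

There are two actions, *go* and *reset*. The target policy always chooses go, and the behavior policy chooses it with probability $m$. Thus $c(\text{reset})=0$. Put

$$g=\gamma\lambda c(\text{go})=\gamma\lambda(1-\sigma+\sigma/m).$$

The quantity $g\,m^{\chi+1/2}$ is less than one at $m=1$, and tends to infinity as $m\to0$. Choose $m\in(0,1)$ for which it equals one. Then $\varrho=mg^q=m^{1-q(\chi+1/2)}<1$, so (7) holds.

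Set $k=\lambda(\sigma+(1-\sigma)m)$. Since $\lambda\sigma<1$, we have $k<1$. Also $mg=\gamma k$ and $\tilde\phi_t=(1-k)\bar\phi_t$.

The states are the pairs $(N,j)$ with $N\ge N_0\ge2$ and $j\ge0$. Go moves $(N,j)$ to $(N,j+1)$. Reset moves to $(N',0)$, where $N'$ is drawn independently with probabilities $\mathsf p_{N'}\propto N'^{-2}$. The initial state is drawn in the same way, and all rewards are zero. The resets give a Doeblin condition, so Assumption 1 holds.

Let $H=\ell^2$, with orthonormal basis $(\mathbf 1_N)_{N\ge N_0}$. The only non-zero features are

$$\phi((N,0),\text{go})=m^{N/2}\mathbf 1_N,\qquad\phi((N,N),\text{go})=\mathbf 1_N .$$

At a reset, $e_t=\phi_t=0$ and the weights do not change. Between resets only one coordinate is involved. So each coordinate pair $(\theta_t^N,\omega_t^N)$ evolves separately, by $2\times2$ matrices.

Write $L=m^{-N}$ and $J=m^{N/2}g^{N-1}=L^\chi/g$. The matrix of coordinate $N$ is the identity, except when go is chosen at $(N,0)$, $(N,N-1)$ or $(N,N)$. In these cases it is, respectively,

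$$\begin{pmatrix}1-\alpha_t/L&0\\-\beta_t/L&1-\beta_t/L\end{pmatrix},\quad\begin{pmatrix}1+\alpha_t\gamma J&-\alpha_t\gamma(1-k)J\\\beta_t\gamma J&1\end{pmatrix},\quad\begin{pmatrix}1-\alpha_t(gJ+1)&0\\-\beta_t(gJ+1)&1-\beta_t\end{pmatrix}.\tag{24}$$

The operator $A_\sigma$ is diagonal, with entries $(1-m)\mathsf p_NL^{-1}[\gamma(1-k)J-2m]$. These are positive if $N_0$ is large. Thus $A_\sigma$ is injective, and zero is the unique TD fixed point.

**Step 2: On Growth of the Determinant.**

Let $T=\lceil L^\vartheta\rceil$, and let $U_N$ be the product of the matrices of coordinate $N$ over times $0,\dots,T$. All limits in this step are as $N\to\infty$.

Let $I_t$ be the indicator of $S_t=(N,N)$. Then $\mathbb EI_t\le1/L$ for all $t$, and $\mathbb EI_t=(1-m)\mathsf p_N/L$ for $t>N$. With probability tending to one, $I_t=0$ for all $t<\sqrt L$. Moreover, $\alpha_*:=\max_{t\ge\sqrt L}\alpha_t$ satisfies

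$$\alpha_*J\le CL^{\chi-\mathsf a/2}\to0 .$$

Fix $\epsilon>0$ such that $c_0:=\gamma[1-\epsilon-(1+\epsilon)k]>0$, and let

$$Y_t=(1-\epsilon)\gamma-(1+\epsilon)g\,\mathbb I\{A_t=\text{go}\}.$$

Given the history up to $S_t$, its mean is $c_0$.

If $I_t=1$, the second matrix of (24) is used at time $t-1$, and its determinant is at least $1+\alpha_t\gamma J$. The third matrix is used at time $t$ exactly when $I_t=1$ and $A_t=\text{go}$. Hence, for large $N$, on the event that $I_t=0$ for all $t<\sqrt L$, every determinant is positive and

$$\log\det U_N\ge J\sum_{\sqrt L\le t\le T}\alpha_tI_tY_t-2\sum_{t\le T}\beta_tI_t-\frac CL\sum_{t\le T}\beta_t .\tag{25}$$

Let $Z=\sum_{\sqrt L\le t\le T}\alpha_tI_t$. By (23),

$$J\,\mathbb EZ\asymp\mathsf p_NL^{\chi-1}T^{1-\mathsf a}\asymp N^{-2}L^\tau\to\infty .$$

For $t>N$, the variable $I_t$ depends only on the independent actions and draws at times $t-N-1,\dots,t-1$. So two of the indicators in $Z$ are independent if their times differ by more than $N$. Otherwise they cannot both equal one. Hence $\operatorname{Var}Z\le\alpha_*\mathbb EZ$.

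The martingale sum $\sum\alpha_tI_t(Y_t-c_0)$ over the same times has variance at most $C\alpha_*\mathbb EZ$. Now $\alpha_*/\mathbb EZ=\alpha_*J/(J\,\mathbb EZ)\to0$. By Chebyshev's inequality, the first term on the right of (25), divided by $J\,\mathbb EZ$, tends to $c_0$ in probability.

The two subtracted terms in (25) have mean at most

$$CT^{1-\mathsf b}/L\le CL^{\tau-\chi+\vartheta(\mathsf a-\mathsf b)}=o(N^{-2}L^\tau),$$

by (23). Markov's inequality now gives

$$\mathbb P\big(\log\det U_N\ge L^{\tau/2}\big)\to1 .\tag{26}$$

**Step 3: On Divergence of $\theta_t$.**

Take $(\theta_0^N,\omega_0^N)=N^{-1}(\cos\psi,\sin\psi)$, where $\psi$ is a uniform angle independent of the trajectory. This is a point of $H\times H$.

With probability at least $1-1/N$, the component of $(\cos\psi,\sin\psi)$ along a top right singular vector of $U_N$ has size at least $1/N$. Also $\|U_N\|^2\ge\det U_N$. By (26), the event

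$$\|(\theta_{T+1},\omega_{T+1})\|\ge N^{-2}\exp\big(L^{\tau/2}/2\big)$$

has probability tending to one. It therefore occurs for infinitely many $N$ with probability one. By Fubini's theorem, the same holds for some fixed $\psi$.

Finally, $\|I-\beta_t\hat M_t\|\le1$ for large $t$, and $\beta_t\|e_t\|$ is bounded by (10). Thus (4) gives

$$\|\omega_t\|=O\Big(1+t\max_{i\le t}\|\theta_i\|\Big).$$

Since $T\asymp L^\vartheta$, we conclude that $\|\theta_t\|\ge\exp(t^\kappa)$ infinitely often, with $\kappa=\tau/(3\vartheta)$. □
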